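\documentclass[oneside,reqno]{amsart}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[The rate of the generalized Haugazeau algorithm]{A short proof of the convergence rate of the generalized Haugazeau algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang showed that a generalization of Haugazeau's algorithm minimizes a strongly convex function under convex inequality constraints at the rate $1/k$ in objective value and $1/\sqrt{k}$ in distance, provided that a linear metric inequality holds. We give a short proof that treats the farthest halfspace version and the cyclic version together. The earlier proofs pass through a recurrence with a square root, which comes from the geometry of a ball. The gradient inequality at the optimal solution makes that part of the argument unnecessary. The constant in the original statement has a known error in an exponent. We obtain the corrected constant, and show by an example that it is best possible for the farthest halfspace version.
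\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose $f:\mathbb{R}^{n}\to\mathbb{R}$ is differentiable and strongly convex with parameter $\mu>0$, and $f_{1},\dots,f_{m}:\mathbb{R}^{n}\to\mathbb{R}$ are convex. We are concerned with
\begin{equation}\label{eq:problem}
\begin{array}{rl}
\min & f(x)\\
\mbox{s.t.} & x\in C:=\{y:f_{j}(y)\leq0\mbox{ for }j=1,\dots,m\},
\end{array}
\end{equation}
where $C\neq\emptyset$. Throughout, $x^{*}$ is the optimal solution and $G:=\|f'(x^{*})\|$.

\subsection{Haugazeau's algorithm and its generalizations}

When $f(x)=\frac{1}{2}\|x-x_{0}\|^{2}$, problem \eqref{eq:problem} asks for the projection of $x_{0}$ onto $C$. Haugazeau's algorithm \cite{Hau68} finds it by repeatedly projecting $x_{0}$ onto the intersection of two halfspaces containing $C$. One halfspace comes from a constraint, and the other summarizes the previous steps. Outer approximation schemes of this kind for more general objectives were studied by P.~L.~Combettes \cite{Com00}, and Beck and Sabach \cite{BS14} used one for bilevel problems. A stochastic version of Haugazeau's algorithm appears in \cite{Mad26}.

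The iterates $x_{k}$ of these methods minimize $f$ over supersets of $C$. The error in the objective is therefore measured by
\[
\delta_{k}:=f(x^{*})-f(x_{k}).
\]

\subsection{Earlier proofs of the convergence rate}

Pang \cite[Theorem 4.8]{Pan15} proved that $\delta_{k}=O(1/k)$ and $\|x_{k}-x^{*}\|=O(1/\sqrt{k})$ under a linear metric inequality. The theorem has one part for the algorithm that selects the farthest halfspace, and another for the algorithm that cycles through the constraints. The proof encloses a level set of $f$ in a ball and solves an auxiliary optimization problem over this ball \cite[Lemma 4.5]{Pan15}, with the outcome
\begin{equation}\label{eq:old}
d(x_{k},C)\geq\frac{1}{\mu}\Big[G-\sqrt{G^{2}-2\mu\delta_{k}}\,\Big].
\end{equation}
For each of the two algorithms this gives a recurrence with a square root, which is solved by a further lemma \cite[Lemma 4.4]{Pan15}.

The only other proof we know of is by C.~W.~Combettes and Pokutta \cite[Theorem 3.1]{CP21}. It covers the projection problem with one differentiable constraint that has a Slater point. They too derive \eqref{eq:old} in their setting. They then bound the square root by its tangent line, and finish by an induction with two cases. They also point out that an exponent in Pang's constant is incorrect.

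\subsection{Contributions of this paper}

In Section \ref{sec:rate}, we prove both parts of Pang's theorem directly from the definitions. The simplification rests on one observation. Once the square root has been estimated, all that the earlier proofs retain of \eqref{eq:old} is $d(x_{k},C)\geq\delta_{k}/G$, and this follows in one line from convexity alone. So the ball, the auxiliary problem, the square root recurrence and the lemma that solves it can all be dropped. We also work with the length of the path traveled in one iteration, so that a single chain of inequalities serves both algorithms.

The remaining ingredients are not new. The use of strong convexity on each step, and of the triangular property and the Cauchy--Schwarz inequality on a cycle, follows \cite{Pan15}. The convexity estimate is standard, and a form of it appears in \cite[Theorem 5.6(1)]{Pan15}, where it serves as an error estimate for a different algorithm. Passing to the reciprocals $1/\delta_{k}$ is the usual device from the analysis of gradient descent \cite[Section 2.1.5]{Nes04}.

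In Section \ref{sec:lower}, which is not needed for the proof, we examine the constant. Ours is $\mu/(2\kappa^{2}G^{2})$, where $\kappa$ is the parameter of the linear metric inequality, while the one printed in \cite{Pan15} is $\mu/(2\kappa^{2}G^{3})$. Our bound implies the printed one when $G\geq1$. When $G<1$, the printed bound can fail for both algorithms. We also show that our constant cannot be increased by any factor greater than $1$ for the farthest halfspace algorithm.

\section{Preliminaries}

This section fixes the notation and states the hypotheses of the theorem.

\begin{defn}
(Strong convexity) A differentiable function $f$ is \emph{strongly convex with parameter $\mu>0$} if $f(y)\geq f(x)+\langle f'(x),y-x\rangle+\frac{\mu}{2}\|y-x\|^{2}$ for all $x$ and $y$.
\end{defn}

Such a function has exactly one minimizer on each nonempty closed convex set $D$. Write
\[
H^{\circ}(x):=\{y:\langle f'(x),y-x\rangle\geq0\}.
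\]
The first order optimality condition and the definition above read
\begin{align}
x\mbox{ minimizes }f\mbox{ on }D\quad & \Longrightarrow\quad D\subset H^{\circ}(x),\label{eq:opt}\\
y\in H^{\circ}(x)\quad & \Longrightarrow\quad f(y)-f(x)\geq\tfrac{\mu}{2}\|y-x\|^{2}.\label{eq:growth}
\end{align}

\begin{defn}
(Cuts) A \emph{cut of $f_{j}$ at $x$} is a set
\[
\{y:f_{j}(x)+\langle g,y-x\rangle\leq0\},\quad\mbox{where }g\in\partial f_{j}(x).
\]
\end{defn}

Every cut contains $C$, by the subgradient inequality. The next two conditions are \cite[Definitions 2.4 and 4.6]{Pan15}.

\begin{defn}
(Linear metric inequality) The constraints satisfy the \emph{linear metric inequality with parameter $\kappa>0$} if
\begin{equation}\label{eq:lmi}
d(x,C)\leq\kappa\max_{1\leq j\leq m}d(x,H_{j})
\end{equation}
whenever $x\in\mathbb{R}^{n}$ and each $H_{j}$ is a cut of $f_{j}$ at $x$.
\end{defn}

\begin{defn}
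(Triangular property) The constraints have the \emph{triangular property} if
\begin{equation}\label{eq:tri}
d(y,H_{y})\leq\|y-z\|+d(z,H_{z})
\end{equation}
whenever $H_{y}$ and $H_{z}$ are cuts of the same $f_{j}$ at $y$ and at $z$ respectively.
\end{defn}

\section{\label{sec:rate}Convergence rate of the generalized Haugazeau algorithm}

We now write the two algorithms of \cite[Section 4]{Pan15} in a common form, with $p$ steps in each iteration, and prove their convergence rate.

\begin{algorithm}\label{alg}
(Generalized Haugazeau algorithm) Fix one of the following rules.

\textbf{Rule A} (farthest halfspace). Here $p=1$. Take one cut of each $f_{j}$ at $x_{k}$, and let $H_{k}^{1}$ be one that is farthest from $x_{k}$.

\textbf{Rule B} (cyclic). Here $p=m$, and $H_{k}^{i}$ is a cut of $f_{i}$ at $x_{k}^{i-1}$.

\smallskip

01 Start from the unconstrained minimizer $x_{0}$ of $f$.

02 For $k=0,1,2,\dots$

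03 $\quad$Put $x_{k}^{0}=x_{k}$.

04 $\quad$For $i=1,\dots,p$

05 $\qquad$Choose $H_{k}^{i}$ by the rule, and let $x_{k}^{i}$ minimize $f$ on $H^{\circ}(x_{k}^{i-1})\cap H_{k}^{i}$.

06 $\quad$End for

07 $\quad$Put $x_{k+1}=x_{k}^{p}$.

08 End for
\end{algorithm}

\begin{rem}
(Agreement with the original algorithms) Rules A and B give Algorithms 4.1 and 4.2 of \cite{Pan15}. That paper uses $\mathbb{R}^{n}$ in place of the cut of a satisfied constraint. This changes neither the hypotheses nor the iterates: both sets contain the current point, so its distance to them is zero, and by \eqref{eq:growth} it does not move. In line 05 of \cite[Algorithm 4.2]{Pan15}, the subgradient is printed at $x_{k}$. We take it at the point where the constraint is linearized, as the proof there does.
\end{rem}

The following lemma takes the place of \eqref{eq:old}.

\begin{lem}\label{lem:gap}
(Objective gap and distance) For all $x\in\mathbb{R}^{n}$, we have $f(x^{*})-f(x)\leq G\,d(x,C)$.
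\end{lem}

\begin{proof}
Let $y$ be the point of $C$ nearest to $x$. Convexity and \eqref{eq:opt} give
\[
f(x^{*})-f(x)\leq\langle f'(x^{*}),x^{*}-x\rangle\leq\langle f'(x^{*}),y-x\rangle\leq G\|y-x\|.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:main}
(Convergence rate of Algorithm \ref{alg}) Assume the linear metric inequality with parameter $\kappa$, assume $G\neq0$, and put $\bar{\epsilon}:=\frac{\mu}{2\kappa^{2}G^{2}}$. Suppose that either

(a) Rule A is used, so that $p=1$, or

(b) Rule B is used, so that $p=m$, and the triangular property holds.

\noindent Then for all $k\geq0$,
\begin{equation}\label{eq:main}
\frac{\mu}{2}\|x_{k}-x^{*}\|^{2}\leq f(x^{*})-f(x_{k})\leq\frac{1}{\frac{1}{f(x^{*})-f(x_{0})}+\frac{\bar{\epsilon}}{p}k}.
\end{equation}
In particular, $f(x^{*})-f(x_{k})=O(1/k)$ and $\|x_{k}-x^{*}\|=O(1/\sqrt{k})$.
\end{thm}

\begin{proof}
We have $C\subset\mathbb{R}^{n}=H^{\circ}(x_{0})$. If $C\subset H^{\circ}(x_{k}^{i-1})$, then the intersection in line 05 contains $C$, so $x_{k}^{i}$ exists and $C\subset H^{\circ}(x_{k}^{i})$ by \eqref{eq:opt}. Hence $x^{*}\in H^{\circ}(x_{k})$ for all $k$, and \eqref{eq:growth} gives the first inequality in \eqref{eq:main}. Thus $\delta_{k}\geq0$, and $\delta_{0}>0$ because $G\neq0$ forces $x_{0}\neq x^{*}$.

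Fix $k$, and let $s_{i}:=\|x_{k}^{i}-x_{k}^{i-1}\|$. Since $x_{k}^{i}\in H_{k}^{i}$, we have $d(x_{k}^{i-1},H_{k}^{i})\leq s_{i}$. In case (a), this says that the farthest of the $m$ cuts at $x_{k}$ is within distance $s_{1}$ of $x_{k}$. In case (b), it shows together with \eqref{eq:tri} that any cut $H$ of any $f_{j}$ at $x_{k}$ satisfies
\[
d(x_{k},H)\leq\|x_{k}-x_{k}^{j-1}\|+s_{j}\leq s_{1}+\dots+s_{j}.
\]
In both cases, \eqref{eq:lmi} gives $d(x_{k},C)\leq\kappa\sum_{i=1}^{p}s_{i}$. Applying in turn \eqref{eq:growth} to each step, the Cauchy--Schwarz inequality, this bound and Lemma \ref{lem:gap}, we get
\begin{equation}\label{eq:chain}
\delta_{k}-\delta_{k+1}\geq\frac{\mu}{2}\sum_{i=1}^{p}s_{i}^{2}\geq\frac{\mu}{2p}\bigg[\sum_{i=1}^{p}s_{i}\bigg]^{2}\geq\frac{\mu}{2p\kappa^{2}}d(x_{k},C)^{2}\geq\frac{\bar{\epsilon}}{p}\delta_{k}^{2}.
\end{equation}
So $\{\delta_{k}\}$ is nonincreasing, and as long as $\delta_{k+1}>0$,
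\[
\frac{1}{\delta_{k+1}}-\frac{1}{\delta_{k}}\geq\frac{\delta_{k}-\delta_{k+1}}{\delta_{k}^{2}}\geq\frac{\bar{\epsilon}}{p}.
\]
Summing gives the second inequality in \eqref{eq:main} when $\delta_{k}>0$, and that inequality is trivial when $\delta_{k}=0$.
\end{proof}

\begin{rem}
(Hypotheses used) The Lipschitz continuity of $f'$, assumed in \cite{Pan15}, is not needed, and \eqref{eq:lmi} is used only at the points $x_{k}$. The proof therefore also covers the setting of \cite[Theorem 3.1]{CP21}. There $m=1$, $f(x)=\|x-x_{0}\|^{2}$, and a Slater point supplies a constant $\rho$ with $d(x_{k},C)\leq\rho\,d(x_{k},H_{k}^{1})$ for all $k$. With $R:=\|x^{*}-x_{0}\|>0$, the bound \eqref{eq:main} becomes $\delta_{k}\leq4\rho^{2}R^{2}/(k+4\rho^{2})$. Since $\rho\geq1$, this is at most half of the bound $8\rho^{2}R^{2}/(k+2)$ obtained there.
\end{rem}

\section{\label{sec:lower}Lower bounds on the rate}

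We give two examples concerning the constant $\bar{\epsilon}$. The first settles the power of $G$, and the second settles the numerical factor for Rule A.

\subsection{The power of $G$}

The $G^{3}$ in \cite[Theorem 4.8]{Pan15} arises because a factor $G$ is taken out of a squared bracket without being squared. With this slip repaired, the argument there yields exactly our $\bar{\epsilon}$. The repair is necessary for both rules.

\begin{example}
(Failure of the printed constant) Let $n=m=1$, $f_{1}(x)=x^{2}$ and $f(x)=\frac{t}{2}(x-1)^{2}$, where $t>0$. Then $C=\{0\}$, $\mu=G=t$, and the two rules coincide. The cut at $x$ is at distance $|x|/2$ from $x$, so \eqref{eq:lmi} holds with $\kappa=2$, and \eqref{eq:tri} holds too. From $x_{0}=1$ and $x_{1}=\frac{1}{2}$, we get
\[
\frac{1}{\delta_{1}}-\frac{1}{\delta_{0}}=\frac{8}{3t}-\frac{2}{t}=\frac{2}{3t}.
\]
For $t<\frac{3}{16}$, this is smaller than $\frac{\mu}{2\kappa^{2}G^{3}}=\frac{1}{8t^{2}}$, so the printed bound fails at $k=1$.
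\end{example}

\subsection{The numerical factor}

In \cite[Subsection 7.1]{Pan15}, the order $1/k$ is exhibited by iterates that zigzag between two lines, starting from a specially placed point. We add two constraints to that example. One steers the algorithm from $x_{0}$ into the zigzag, and the other supplies a suitable $\kappa$.

Let $t>0$ and $0<\theta\leq\pi/12$. Put
\[
c=\cos\theta,\quad s=\sin\theta,\quad e_{\pm}=(c,\pm s),\quad x_{0}=(1,0),\quad a=\tfrac{1}{2}e_{+},\quad\kappa=\frac{1}{2sc^{2}}>2.
\]
For $x=(u,v)\in\mathbb{R}^{2}$, let $f(x)=\frac{t}{2}\|x-x_{0}\|^{2}$ and
\[
f_{1}(x)=su-cv,\quad f_{2}(x)=su+cv,\quad f_{3}(x)=\langle x_{0}-a,x-a\rangle,\quad f_{4}(x)=\|x\|^{\kappa}.
\]
Since $f_{3}(0)=\frac{1}{4}-\frac{c}{2}<0$, we have $C=\{0\}$ and $\mu=G=t$. The cut of $f_{4}$ at $x$ is at distance $\|x\|/\kappa$ from $x$, so \eqref{eq:lmi} holds with parameter $\kappa$. Thus $\bar{\epsilon}=2s^{2}c^{4}/t$.

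\begin{prop}\label{prop:sharp}
(Sharpness for Rule A) In this example, the iterates of Rule A satisfy $\lim_{k\to\infty}\bar{\epsilon}k\delta_{k}=\cos^{6}\theta$.
\end{prop}

\begin{proof}
The four cuts at $x_{0}$ are at distances $s$, $s$, $\|x_{0}-a\|$ and $1/\kappa$. Only the third of these is at least $\frac{1}{2}$, so $x_{1}=a$. We show by induction that for $k\geq1$ we have $f_{3}(x_{k})\leq0$ and $x_{k}=\alpha_{k}e_{\pm}$ with alternating signs, where $\alpha_{1}=\frac{1}{2}$ and
\begin{equation}\label{eq:alpha}
\frac{1}{\alpha_{k+1}}=\frac{1}{\alpha_{k}}+\frac{2s^{2}}{c-\alpha_{k}}.
\end{equation}
The numbers defined by \eqref{eq:alpha} are positive and decrease to zero.

Suppose $f_{3}(x_{k})\leq0$ and $x_{k}=\alpha_{k}e_{+}$. (For the other sign, exchange $e_{+}$ with $e_{-}$ and $f_{1}$ with $f_{2}$.) The four cuts at $x_{k}$ are at distances $0$, $2sc\alpha_{k}$, $0$ and $2sc^{2}\alpha_{k}$. So $H_{k}^{1}=\{x:f_{2}(x)\leq0\}$, whose boundary is the line $\mathbb{R}e_{-}$. Expanding $\langle x_{k}-x_{0},\beta e_{-}-x_{k}\rangle$ shows that
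\[
\beta e_{-}\in H^{\circ}(x_{k})\iff\beta(c-\alpha_{k}+2s^{2}\alpha_{k})\leq\alpha_{k}(c-\alpha_{k})\iff\beta\leq\alpha_{k+1}.
\]
The minimizer of $f$ on $H_{k}^{1}$ is $ce_{-}$, which therefore lies outside $H^{\circ}(x_{k})$. The minimizer of $f$ on $H^{\circ}(x_{k})$ is $x_{k}$, which lies outside $H_{k}^{1}$. Hence $x_{k+1}$ is on the boundary of both halfspaces, that is, $x_{k+1}=\alpha_{k+1}e_{-}$. If $k=1$, then $f_{3}(x_{k+1})\leq0$ because $H^{\circ}(x_{1})=\{x:f_{3}(x)\leq0\}$. If $k\geq2$, the same holds because $x_{k+1}$ lies between $0$ and $x_{k-1}$. This completes the induction.

The increments in \eqref{eq:alpha} tend to $2s^{2}/c$, so $k\alpha_{k}\to c/(2s^{2})$. As $\delta_{k}=t(c\alpha_{k}-\frac{1}{2}\alpha_{k}^{2})$, we conclude that
\[
\bar{\epsilon}k\delta_{k}\to\frac{2s^{2}c^{4}}{t}\cdot\frac{tc^{2}}{2s^{2}}=c^{6}.\qedhere
\]
\end{proof}

If Theorem \ref{thm:main}(a) held with $\lambda\bar{\epsilon}$ in place of $\bar{\epsilon}$ for some $\lambda>1$, then Proposition \ref{prop:sharp} would give $\cos^{6}\theta\leq1/\lambda$, which is false for small $\theta$. So the constant cannot be improved by using \eqref{eq:old} instead of Lemma \ref{lem:gap}. Taking $\lambda=1/G$ also shows that the printed constant fails, for a suitable problem, at every value of $G$ in $(0,1)$. We make no claim about the sharpness of the factor $m$ in part (b).

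\end{document}
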